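# Learning Latent States from Additive Interventions with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention $a$ shifts a $d$-dimensional latent state, $z=Ma+v$, and the learner sees $a$ together with a nonlinear observation of $z$. The latent state is known to be identifiable up to an affine map even when the law of the noise $v$ is unknown. For general decoder classes, however, the number of samples this requires has been understood only for Gaussian noise. We determine it for Gaussian interventions and unknown strongly log-concave noise. Given a realizable decoder class $\mathcal F$, one least-squares regression reaches per-coordinate squared error $\varepsilon$ from $\widetilde O(\log|\mathcal F|/\varepsilon+d^{O(\log(1/\varepsilon))})$ samples. Conversely, $d^{\Omega(\log(1/\varepsilon))}$ samples are necessary, even when $|\mathcal F|=2$. We prove analogous upper and lower bounds for instrumental variable regression with a latent additive first stage, with no source condition or bound on ill-posedness.

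## 1 Introduction

In many experiments, a perturbation acts additively on a hidden state, while the recorded measurement is a complicated function of that state. This is the model behind intervention extrapolation (Saengkyongam et al., 2024), latent-shift models of gene perturbations (von Kügelgen et al., 2025), and instrumental variable analysis of unstructured treatments (Lin et al., 2025). Econometricians know it as a simultaneous equations model with a residual index (Matzkin, 2008; Berry and Haile, 2018).

The model is attractive because it can be identified without knowing the distribution of the unperturbed state. The existing arguments for this rely on deconvolution or on derivatives of conditional densities, and neither gives a useful sample bound in high dimension. Passing from identifiability to finite samples is a recognized open direction in causal representation learning, where recent progress concerns linear observation maps (Lee et al., 2026).

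**The unknown-noise problem.** Suppose that the learner has a function class containing the map from observations to latent states. With Gaussian noise, polynomially many samples suffice (Mhammedi et al., 2020). We ask what it costs not to know the noise law. Since this law is a nonparametric object in $d$ dimensions, the cost could be exponential in $d$. Since the learner only has to choose a decoder, there could also be no cost. We show that the answer is quasi-polynomial.

### 1.1 Additive Interventions with Rich Observations

The learner receives $n$ independent copies of $(a,x)$, where
$$a\sim\mathcal N(0,I_k),\qquad z=Ma+v,\qquad x\sim q(\cdot\mid z).\tag{1}$$
The noise $v\in\mathbb R^d$ has law $p$ and is independent of $a$. The matrix $M$, the law $p$ and the emission kernel $q$ are unknown. The observation space is arbitrary.

**Assumption 1 (Decodability).** There is a function $f_\star$ with $f_\star(x)=z$ almost surely.

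**Assumption 2 (Realizability).** The learner knows a finite class $\mathcal F$ containing $f_\star$.

Since $z$ is identifiable only up to an affine map, we evaluate a decoder by its best affine readout:
$$\operatorname{err}(f)=\frac1d\,\inf_{B\in\mathbb R^{d\times d},\,c\in\mathbb R^d}\ \mathbb E\,|z-Bf(x)-c|^2 .$$

We take $p$ to be strongly log-concave. This allows dependent coordinates, nonsmooth densities and bounded supports. Even this benign family rules out polynomial sample complexity.

**Theorem (informal).** *Let $M=I$ and $|\mathcal F|=2$, and let $x$ be a deterministic injective function of $z$. With unknown strongly log-concave noise, reaching error $\varepsilon$ can require $d^{\Omega(\log(1/\varepsilon))}$ samples.*

The formal statement is Theorem A.1. It covers all $\varepsilon$ between $\exp(-d^{1/3})$ and an absolute constant.

**Our algorithm: SplitReg.** We match this bound with an algorithm that splits each intervention into two independent halves. It predicts one half from the observation and the other half.

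**Theorem 1.1 (Main theorem).** *Let Assumptions 1–5 hold with constant $\kappa$ and $L$. Let $d\ge2$, $k=O(d)$ and $\varepsilon\le1/2$. With high probability, SplitReg returns $\hat f\in\mathcal F$ with $\operatorname{err}(\hat f)\le\varepsilon$ from*
$$\widetilde O\Big(\frac{\log|\mathcal F|}{\varepsilon}+d^{O(\log(1/\varepsilon))}\Big)$$
*samples.*

Theorem E.1 gives the dependence on all parameters. Together, the two bounds show that the price of unknown noise is $d^{\Theta(\log(1/\varepsilon))}$. It is polynomial in $d$ at every fixed accuracy, but its degree must grow with the accuracy. The price is added to $\log|\mathcal F|/\varepsilon$ and does not multiply it. No smoothness of the decoders or the emission is needed.

### 1.2 Our Approach

**Key challenge: an unknown link.** The conditional mean of $a$ given $x$ is an invertible function of $z$. For non-Gaussian noise this function is nonlinear and depends on $p$. A regression that fits it together with the decoder can move a nonlinear distortion from one to the other without changing its predictions.

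**Our solution: revealing half of the intervention.** Write $a=b+e$, with $b$ and $e$ independent Gaussians. The conditional mean of $e$ given $(x,b)$ is a function of $w=z-Mb$ alone. We show that if a candidate decoder predicts well, its distortion is nearly a function of $w$. The distortion is also a function of $x$. Since $x$ and $w$ are separated by the independent Gaussian $Mb$, it must be nearly constant.

The hidden half $e$ also smooths the noise law. This lets us replace the family of all possible links by a finite list whose logarithmic size is $d^{O(\log(1/\varepsilon))}$.

### 1.3 Technical Preliminaries

A law is $\mathrm{SLC}(s)$ if it has a density $e^{-U}$ such that $U-|\cdot|^2/(2s)$ is convex. We allow $U$ to take the value $+\infty$. The learner knows constants $\kappa,L\ge1$ for which the following hold.

**Assumption 3 (Noise).** The law $p$ belongs to $\mathcal P_\kappa$, the set of $\mathrm{SLC}(\kappa)$ laws on $\mathbb R^d$ whose mean has squared norm at most $\kappa d$.

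**Assumption 4 (Excitation).** The matrix $M$ belongs to $\mathcal M_\kappa=\{M\in\mathbb R^{d\times k}: I\preceq MM^\top\preceq\kappa I\}$. In particular, $k\ge d$.

**Assumption 5 (Envelope).** $\big\|\max_{f\in\mathcal F}|f(x)|\big\|_{\psi_2}\le L\sqrt d$.

**Notation.** We write $\gamma_t=\mathcal N(0,tI)$ and $M^+=M^\top(MM^\top)^{-1}$, and $W_2$ is the quadratic Wasserstein distance. For a random vector $Y$, we set $\|Y\|_2^2=\mathbb E|Y|^2$, $\operatorname{Var}(Y)=\mathbb E|Y-\mathbb EY|^2$ and $\|Y\|_{\psi_2}=\inf\{K:\mathbb Ee^{|Y|^2/K^2}\le2\}$. The potential of a law is its negative log-density. Unless stated otherwise, $c$ and $C$ are absolute constants. The notation $\widetilde O$ hides logarithms of its argument and of the inverse failure probability.

**Standard facts.** We use the following results.

- **(F1)** An $\mathrm{SLC}(s)$ law satisfies $\operatorname{Var}(\phi)\le s\,\mathbb E|\nabla\phi|^2$. If $K\succ0$ and $U(y)-\frac12y^\top Ky$ is convex, the covariance is at most $K^{-1}$ (Brascamp and Lieb, 1976). An independent sum of $\mathrm{SLC}(s)$ and $\mathrm{SLC}(s')$ variables is $\mathrm{SLC}(s+s')$ (Saumard and Wellner, 2014). In particular, $\mathbb E|v|^2\le2\kappa d$ on $\mathcal P_\kappa$.
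- **(F2)** Let $y=s+\xi$, with $\xi\sim\mathcal N(0,\Sigma)$ independent of $s$. The potential $U$ of $y$ is smooth and satisfies Tweedie's formulas: $\mathbb E[\xi\mid y]=\Sigma\nabla U(y)$ and $\nabla^2U(y)=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(s\mid y)\Sigma^{-1}$.
- **(F3)** If the smooth potentials of two laws on $\mathbb R^d$ satisfy $\nabla^2U\preceq\beta I$ and $\nabla^2U'\succeq\alpha I$, the Brenier map from the first law to the second is $\sqrt{\beta/\alpha}$-Lipschitz (Caffarelli, 2000; see Chewi and Pooladian, 2023).
- **(F4)** For positive definite $\Sigma$ and $\Sigma_0$, $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma_0))\le\frac32\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F$ (Devroye et al., 2018).

### 1.4 Related Work

Saengkyongam et al. (2024) and Lin et al. (2025) prove affine identifiability with unknown noise, and von Kügelgen et al. (2025) prove identifiability from finitely many shifts of a Gaussian. These results allow more general intervention designs than ours, but they concern population distributions. Matzkin (2015) gives kernel estimators with an asymptotic theory in fixed dimension.

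The closest finite-sample result is that of Mhammedi et al. (2020). They show that with Gaussian noise, predicting a Gaussian input from a decodable observation is a well-specified regression whose solution is linear in the latent state. Lemma 2.1 uses their argument, but linearity is lost in our setting. Other finite-sample results assume linear observation maps (Acartürk et al., 2024; Lee et al., 2026) or conditionally independent latent coordinates (Lyu and Fu, 2022). For unknown noise with dependent coordinates and a general decoder class, we know of no earlier upper bound that is subexponential in $d$, and no superpolynomial lower bound.

Several of our tools come from other areas. Splitting a Gaussian variable is an instance of data fission (Leiner et al., 2025), and our loss is a conditional denoising loss (Vincent, 2011). Lemma D.2 is a known type of contraction bound for Gaussian channels (Klartag and Ordentlich, 2025). Lemma C.1 is a transport inequality of the kind studied by Kolesnikov (2013) and Cordero-Erausquin (2017), and its iteration is a determining-modes argument in the sense of Foias and Prodi (1967). Gatmiry et al. (2024) obtain quasi-polynomial bounds from Gaussian smoothing for a different problem, learning Gaussian mixtures. The paired tensor features in our lower bound resemble those of Krivine (1979).

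## 2 An Algorithm for Additive Interventions with Unknown Noise

> **Algorithm 1: SplitReg**
>
> **Input:** samples $(a_i,x_i)_{i\le n}$, a class $\mathcal F$, the bound $\kappa$, and a resolution $\eta\in(0,1]$.
>
> **Phase I.** Let $\mathcal C$ be the product of an $\eta\sqrt d$-net of $\mathcal M_\kappa$ in Frobenius norm and the set of noise laws from Theorem 2.2.
>
> **Phase II.** Draw independent $g_i\sim\mathcal N(0,I_k)$. Set $b_i=(a_i+g_i)/2$ and $e_i=(a_i-g_i)/2$. With $\mu$ as in (3), solve
> $$(\hat f,\hat M,\hat p)\in\operatorname*{arg\,min}_{f\in\mathcal F,\ (M',p')\in\mathcal C}\ \sum_{i=1}^n\big|\mu_{M',p'}\big(f(x_i)-M'b_i\big)-e_i\big|^2.\tag{2}$$
>
> **Return** $\hat f$.

Phase I does not use the data. In Phase II, the vectors $b$ and $e$ are independent with law $\gamma_{1/2}$, and $a=b+e$. We first explain the objective and then give a guarantee for each phase.

### 2.1 Predicting Half of the Intervention: The Bayes Regression Function

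**Attempt 1.** One could search for a decoder such that $\mathbb E[f(x)\mid a]$ is affine in $a$. This is the restriction used by Saengkyongam et al. (2024), and it is badly conditioned. Take $d=k=M=1$, $v\sim\mathcal N(0,1)$ and $f(x)=z+\sin(\omega z)/(2\omega)$. For large $\omega$ this decoder has error $\varepsilon\asymp\omega^{-2}$, while
$$\mathbb E[f(x)\mid a]-a=e^{-\omega^2/2}\sin(\omega a)/(2\omega).$$
The restriction is therefore violated by only $e^{-\Omega(1/\varepsilon)}$.

**Attempt 2.** One could regress $a$ on $x$. By (F2), the solution is $M^\top\nabla U_z(z)$, where $U_z$ is the potential of $z$. This recovers $z$ only up to an unknown nonlinear map.

**Our approach.** For $(M',p')\in\mathcal M_\kappa\times\mathcal P_\kappa$, define the denoiser
$$\mu_{M',p'}(y)=\mathbb E[e\mid v'+M'e=y],\qquad v'\sim p'\text{ independent of }e\sim\gamma_{1/2}.\tag{3}$$

**Lemma 2.1.** *The Bayes regression function is $\mathbb E[e\mid x,b]=\mu_{M,p}(f_\star(x)-Mb)$. Moreover, every denoiser $\mu$ in (3) satisfies*
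$$\frac{1}{3\kappa}|y-y'|\le|\mu(y)-\mu(y')|\le\sqrt\kappa\,|y-y'|.\tag{4}$$

**Proof.** Let $w=z-Mb=v+Me$. The observation $x$ determines $z$, and it is independent of $(b,e)$ given $z$. Also, $b$ is independent of $(w,e)$. Hence
$$\mathbb E[e\mid x,b]=\mathbb E[e\mid z,b]=\mathbb E[e\mid w,b]=\mathbb E[e\mid w].$$

For the second claim, let $U$ be the potential of $v'+M'e$. By (F1) and (F2), we have $\frac{2}{3\kappa}I\preceq\nabla^2U\preceq2I$ and $\mu_{M',p'}=\frac12M'^\top\nabla U$. The singular values of $M'$ lie in $[1,\sqrt\kappa]$, which gives (4). ∎

### 2.2 Phase I: Covering the Noise Laws

The denoiser depends on $p$ only through a Gaussian convolution of $p$, so it is enough to cover the smoothed laws.

**Theorem 2.2 (Guarantee for Phase I).** *For $\eta\in(0,1]$ there is a finite set $\mathcal P'\subset\mathcal P_\kappa$ such that every $p\in\mathcal P_\kappa$ has some $p'\in\mathcal P'$ with*
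$$W_2(p*\gamma_{1/4},\,p'*\gamma_{1/4})\le\eta\sqrt d.\tag{5}$$
*It satisfies $\log|\mathcal P'|\le(2d)^{C\kappa\log(2\kappa/\eta)}$. If $d=1$, it satisfies $\log|\mathcal P'|\le C\kappa\log^3(2\kappa/\eta)$.*

The proof adds the Gaussian noise in $J\asymp\log(2\kappa/\eta)$ steps. After each step, we record the Hermite coefficients of the Brenier map up to degree $O(\kappa J)$. If two laws have the same records, their squared distance halves at each step, up to rounding error.

### 2.3 Phase II: Recovering the Decoder

**Theorem 2.3 (Guarantee for Phase II).** *Let Assumptions 1–5 hold, and let $\eta\le1$ and $\delta\le1/2$. Suppose that a finite set $\mathcal C\subset\mathcal M_\kappa\times\mathcal P_\kappa$ contains a pair $(M',p')$ satisfying (5) and $\|M'-M\|_F\le\eta\sqrt d$. With probability at least $1-\delta$, the solution of (2) satisfies*
$$\max\Big\{\operatorname{err}(\hat f),\ \frac1d\operatorname{Var}\big(\hat f(x)-\hat MM^+z\big)\Big\}\le C\kappa^5\eta+C\kappa^6L^2\,\frac kd\cdot\frac{\log(n/\delta)\log(|\mathcal F||\mathcal C|/\delta)}{n}.$$

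The main step is Lemma D.3. It bounds the decoding error by the excess prediction risk, with a factor that depends only on $\kappa$.

## 3 Extensions

**Instrumental variable regression.** Suppose that each sample also includes an outcome
$$Y=\ell_\star(x)+\nu .$$
The pair $(v,\nu)$ is independent of the instrument $a$. Given $(a,v,\nu)$, the treatment $x$ has law $q(\cdot\mid z)$. We assume that $|\nu|\le1$ and that $\ell_\star$ lies in a known finite class $\mathcal L$ of functions bounded by one. The dependence of $\nu$ on $v$ is arbitrary, so the treatment is confounded. The goal is to learn $\ell_\star$ up to an additive constant.

**Theorem 3.1.** *(a) Let Assumptions 1–5 hold, let $\varepsilon,\delta\le1/2$, and put $\iota=\log(n/\delta)$. There are a constant $C'=C'(\kappa,L)$ and an estimator such that $\operatorname{Var}(\hat\ell(x)-\ell_\star(x))\le\varepsilon$ with probability at least $1-2\delta$ whenever*
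$$n\ge\frac{C'k\iota^2}{\varepsilon}\Big(\log\frac{|\mathcal F||\mathcal L|}{\delta}+k\,(2d)^{C'\log(2d\iota/\varepsilon)}\Big).$$
*(b) For large $d$ and $\exp(-d^{1/3})\le\varepsilon\le d^{-2}$, reaching this accuracy with probability $3/4$ requires $d^{c\log(1/\varepsilon)}$ samples. This holds even if $z$ is observed, $M=I$, $v\sim\mathcal N(0,I)$ and $|\mathcal L|=2$.*

For $k=O(d)$, the exponents match up to a constant factor in the range of part (b). By comparison, $L^2$ guarantees for conditional moment methods depend on a measure of ill-posedness (Dikkala et al., 2020). A Gaussian first stage is severely ill-posed, and the minimax rates under moment restrictions alone are then logarithmic over Sobolev classes (Chen and Reiss, 2011). Control function methods need the first-stage variable to be observed and $\mathbb E[\nu\mid v]$ to be smooth (Newey et al., 1999).

**Independent noise coordinates.** Suppose the coordinates of $v$ are independent, each with a law in the one-dimensional class $\mathcal P_\kappa$. Since $W_2^2$ is additive over products, a product of one-dimensional covers satisfies (5). For $k=O(d)$ and constant $\kappa,L$, Theorem 2.3 then gives the polynomial bound $\widetilde O((\log|\mathcal F|+d^2)/\varepsilon)$. The quasi-polynomial cost is therefore due to unknown dependence between coordinates.

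**Nonlinear latent dynamics.** Klindt et al. (2026) suggest inverse dynamics as a route to identifying non-Gaussian latent states. Theorem 2.3 gives such a guarantee for fully actuated systems.

Let $s'=h_\star(s)+a+v$, with $h_\star$ in a finite class $\mathcal H$. The states $s$ and $s'$ emit observations $o$ and $o'$, which are decoded by some $\phi_\star$ in a finite class $\Phi$ of square-integrable maps. The pair $(s,o)$ is independent of $(a,v)$ and otherwise has any law. This is model (1) with $x=(o,o')$, $z=a+v$ and $\mathcal F=\{\phi(o')-h(\phi(o)):\phi\in\Phi,\,h\in\mathcal H\}$.

Under Assumptions 3 and 5, run SplitReg with $M'=I$ and the sample size of Theorem 1.1. Theorem 2.3 gives $\operatorname{Var}(\hat f(x)-z)\le\varepsilon d$. Since $\hat f(x)-z$ and $\hat\phi(o')-s'$ differ by a function of $o$, we get $\mathbb E\operatorname{Var}(\hat\phi(o')-s'\mid o)\le\varepsilon d$. If the maximal correlation between $o$ and $o'$ is $\rho<1$, it follows that $\operatorname{Var}(\hat\phi(o')-s')\le\varepsilon d/(1-\rho^2)$.

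## 4 Discussion

For Gaussian interventions and strongly log-concave noise, not knowing the noise law costs $d^{\Theta(\log(1/\varepsilon))}$ samples. The constants in our two exponents differ, and three further questions remain.

- Our results are statistical, since (2) searches over a large net. Can the same bound be reached with few calls to a regression oracle for $\mathcal F$?
- We use a Gaussian design. Can adaptively chosen interventions of the same magnitude avoid the lower bound?
- Strong log-concavity supplies the left inequality in (4). What is the sample complexity under log-concavity alone?

## References

- Acartürk, Varıcı, Shanmugam, Tajer (2024). Sample complexity of interventional causal representation learning. *NeurIPS*.
- Berry, Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica*.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
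- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Chen, Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*.
- Chewi, Pooladian (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*
- Cordero-Erausquin (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.*
- Devroye, Mehrabian, Reddad (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
- Dikkala, Lewis, Mackey, Syrgkanis (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Foias, Prodi (1967). Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova*.
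- Gatmiry, Kelner, Lee (2024). Learning mixtures of Gaussians using diffusion models. Preprint.
- Klartag, Ordentlich (2025). The strong data processing inequality under the heat flow. *IEEE Trans. Inf. Theory*.
- Klindt, LeCun, Balestriero (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Kolesnikov (2013). On Sobolev regularity of mass transport and transportation inequalities. *Theory Probab. Appl.*
- Krivine (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*
- Lee, Jin, Aragam (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Leiner, Duan, Wasserman, Ramdas (2025). Data fission: Splitting a single data point. *JASA*.
- Lin, Lan, Syrgkanis (2025). Learning treatment representations for downstream instrumental variable regression. arXiv:2506.02200.
- Lyu, Fu (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*.
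- Matzkin (2008). Identification in nonparametric simultaneous equations models. *Econometrica*.
- Matzkin (2015). Estimation of nonparametric models with simultaneity. *Econometrica*.
- Mhammedi, Foster, Simchowitz, Misra, Sun, Krishnamurthy, Rakhlin, Langford (2020). Learning the linear quadratic regulator from nonlinear observations. *NeurIPS*.
- Newey, Powell, Vella (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica*.
- Saengkyongam, Rosenfeld, Ravikumar, Pfister, Peters (2024). Identifying representations for intervention extrapolation. *ICLR*.
- Saumard, Wellner (2014). Log-concavity and strong log-concavity: A review. *Statistics Surveys*.
- Vincent (2011). A connection between score matching and denoising autoencoders. *Neural Computation*.
- von Kügelgen, Ketterer, Vollenweider, Scholkemper, Shen, Meinshausen, Peters (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.

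---

**Organization of the appendix.** Appendix A proves the lower bound, and Appendix B gives a regression lemma. Appendices C and D analyze the two phases, and Appendix E combines them. Appendix F proves Theorem 3.1.

## A Lower Bound for Unknown Noise

### A.1 Formal Statement

**Theorem A.1.** *There are absolute constants $c,\varepsilon_0,d_0,L>0$ with the following property. Let $d\ge d_0$ be even and let $\exp(-d^{1/3})\le\varepsilon\le\varepsilon_0$. There are a class $\mathcal F$ with two elements and a family of instances satisfying Assumptions 1–5 with $\kappa=2$ and $M=I_d$, in each of which $x$ is a deterministic injective function of $z$. Every learner using $n\le d^{c\log(1/\varepsilon)}$ samples has $\operatorname{err}(\hat f)>\varepsilon$ with probability greater than $1/4$ on some instance. The learner may be randomized, and $\hat f$ need not belong to $\mathcal F$.*

We hide a random polynomial in the noise and a correlated random polynomial in the wrong decoder. Their covariance is chosen so that, on average over the polynomials, the two decoders are exchangeable.

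### A.2 Construction

Let $d=2m$. Fix an integer $64\le j\le(2m)^{1/3}$ and put $\tau=C_0^{-j}$, where $C_0$ is a large absolute constant. Every $o(1)$ below tends to zero as $m\to\infty$, uniformly in $j$.

**A polynomial that is flat at 0 and 1.** Define
$$P(t)=\sum_{i=j}^{2j-1}\binom{2j-1}{i}t^i(1-t)^{2j-1-i}=\sum_{r=j}^{2j-1}c_rt^r .$$
The binomial theorem gives $P(t)+P(1-t)=1$ and $\sum_r|c_r|\le3^{2j-1}\le9^j$. Thus, for $|t|\le1$,
$$|P(t)|\le(9|t|)^j,\qquad|P(1+t)-1|\le(9|t|)^j.\tag{6}$$

**Random fields.** For $j\le r\le2j-1$, let $\Gamma_r$ be a tensor of order $r+1$ over $\mathbb R^m$. Let $\Gamma'$ be one more tensor, of order $j+1$. All entries are independent standard Gaussians. Write $\Gamma_r[u]\in\mathbb R^m$ for the contraction of $\Gamma_r$ with $r$ copies of $u/\sqrt m$, and define $\Gamma'[u]$ in the same way. The coordinates of $\Gamma_r[\cdot]$ are independent Gaussian processes with covariance $(\langle u,u'\rangle/m)^r$. Set
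$$F(u)=\sqrt\tau\sum_r3^rc_r\,\Gamma_r[u],\qquad G(y)=\sqrt\tau\sum_r3^{-r}\,\Gamma_r[y].$$
For each coordinate $l$, we have $\mathbb E[F_l(u)G_l(y)]=\tau P(\langle u,y\rangle/m)$.

On the shell $m\le|y|^2\le3m$, we have $\mathbb EG_l(y)^2\le\tau\sum_r3^{-r}\le\tau$. On this shell, define
$$D(y)=-G(y)+\sqrt{2\tau-\mathbb EG_1(y)^2}\ \,\Gamma'\big[\sqrt m\,y/|y|\big],$$
so that $\mathbb ED_l(y)^2=2\tau$. Off the shell, set $D(y)=0$.

**Records.** Given the tensors, draw independent $a',a'',u,\zeta\sim\mathcal N(0,I_m)$ and put
$$a=(a',a''),\qquad y=a'+u,\qquad V=F(u)+\zeta,\qquad D=D(y).$$
We call $(a,u,V,D)$ a *record*.

**Instances.** The noise is $v=(u,V)$, conditioned on the convex set $K=\{|u|\le2\sqrt m,\ |V|\le3\sqrt m\}$. The latent state is $z=a+v=(y,a''+V)$. Put $\tilde z=z+(0,D(y))$.

In instance 0 the observation is $x=(z,\tilde z)$, and in instance 1 it is $x=(\tilde z,z)$. Let $f_0$ and $f_1$ return the first and second halves of $x$, and let $\mathcal F=\{f_0,f_1\}$. In instance $i$, the true decoder is $f_i$.

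### A.3 Supporting Lemmas

**Lemma A.2.** *With probability $1-o(1)$ over the tensors, both instances satisfy Assumptions 1–5 with $\kappa=2$ and an absolute constant $L$, and $\mathbb P((u,V)\notin K)\le2e^{-m/2}$.*

**Proof.** Consider a Gaussian tensor of order $q$. Its injective norm is at most twice its maximum over $q$-tuples from a $1/(2q)$-net of the unit sphere. There are at most $(1+4q)^{mq}$ such tuples. By a union bound, the norm is at most $8q\sqrt m$ with probability at least $1-e^{-m}$. So with probability $1-o(1)$, all $j+1$ tensors have injective norm at most $16j\sqrt m$.

On this event, for $|u|\le2\sqrt m$ and unit vectors $h$, each of
$$|\Gamma_r[u]|/\sqrt m,\qquad|\nabla\Gamma_r[u]h|,\qquad\sqrt m\,|\nabla^2\Gamma_r[u](h,h)|$$
is at most $64j^34^j$. Also $\sum_r3^r|c_r|\le81^j$. For large $C_0$ we therefore have $|D|\le\sqrt m$ everywhere and, for $|u|\le2\sqrt m$,
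$$|F(u)|\le\frac{\sqrt m}{20},\qquad|\nabla F(u)h|\le\frac{|h|}{20},\qquad|\nabla^2F(u)(h,h)|\le\frac{|h|^2}{20\sqrt m}.$$

On $K$, the potential of $v$ is $\frac12|u|^2+\frac12|V-F(u)|^2$ plus a constant. Its second derivative in direction $(h,h')$ is
$$|h|^2+|h'-\nabla F\,h|^2-\langle V-F,\nabla^2F(h,h)\rangle\ \ge\ |h|^2+\frac{|h'|^2}2-\frac{|h|^2}{400}-\frac{|h|^2}5\ \ge\ \frac{|h|^2+|h'|^2}2 .$$
Hence $v$ is $\mathrm{SLC}(2)$.

If $|u|,|\zeta|\le2\sqrt m$, then $(u,V)\in K$. Gaussian concentration now gives the stated probability bound. It follows that $\mathbb E|v|^2\le(1+(21/20)^2)m/(1-2e^{-m/2})\le2d$, which verifies Assumption 3. Finally, $\max_i|f_i(x)|\le|a|+5\sqrt m$, which verifies Assumption 5. ∎

We next define a law $Q$ on records that involves no tensors. Draw $a$ and $u$ as before. Given these, let the pairs $(V_l,D_l)$, $l\le m$, be independent centered Gaussians with
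$$\operatorname{Var}V_l=1+\varphi(u),\qquad\operatorname{Var}D_l=2\tau,\qquad\operatorname{Cov}(V_l,D_l)=-\tau,$$
where $\varphi(u)=\min\{1,\mathbb E_\Gamma F_1(u)^2\}$. Then $\operatorname{Var}(V_l+D_l)=\operatorname{Var}V_l$ and $\operatorname{Cov}(V_l+D_l,-D_l)=-\tau$. So $Q$ is invariant under
$$\sigma:(a,u,V,D)\mapsto(a,u,V+D,-D).$$
This map exchanges $z$ and $\tilde z$.

**Lemma A.3.** *Draw the tensors once and then draw $N\le m^{j/16}$ records. The joint law of the records is within total variation $o(1)$ of $Q^{\otimes N}$.*

**Proof.** The variables $(a_s,u_s)_{s\le N}$ have the same law in both experiments. Let $\theta=m^{-1/4}$. By Bernstein's inequality, with probability at least $1-CN^2e^{-c\sqrt m}=1-o(1)$, the following hold for all $s\ne t$:
$$|u_s|^2\le2m,\qquad m\le|y_s|^2\le3m,\qquad|\langle u_s,y_s\rangle-m|\le\theta m,$$
$$|\langle u_s,u_t\rangle|,\ |\langle u_s,y_t\rangle|,\ |\langle y_s,y_t\rangle|\le\theta m .$$
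Condition on such values. In either experiment, the vectors $(V_{s,l},D_{s,l}/\sqrt\tau)_{s\le N}$ are centered Gaussian and i.i.d. over $l\le m$. Let $\Sigma$ be their covariance under the random tensors, and let $\Sigma_0$ be their covariance under $Q^{\otimes N}$. The matrix $\Sigma_0$ is block diagonal and satisfies $\Sigma_0\succeq I/2$.

We compare entries, using $\tau\sum_r18^rc_r^2\le1$ for large $C_0$.

- The diagonal entries of $\Sigma$ and $\Sigma_0$ agree.
- For $s\ne t$, $|\operatorname{Cov}(V_{s,l},V_{t,l})|\le\tau\sum_r9^rc_r^2\theta^r\le\theta^j$.
- For $s\ne t$, $|\operatorname{Cov}(D_{s,l},D_{t,l})|/\tau\le\sum_r9^{-r}\theta^r+2\theta^j\le3\theta^j$.
- $\operatorname{Cov}(V_{s,l},D_{t,l})/\sqrt\tau=-\sqrt\tau\,P(\langle u_s,y_t\rangle/m)$. By (6), this is within $(9\theta)^j$ of $-\sqrt\tau\,\mathbf 1\{s=t\}$.

Thus $\|\Sigma-\Sigma_0\|_F\le2N(9\theta)^j$. Apply (F4) to all $m$ coordinates jointly. For $m\ge9^8$, the conditional total variation distance is at most
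$$6\sqrt m\,N(9\theta)^j\le6m^{1/2+j/16-j/8}=o(1).\qquad∎$$

### A.4 Proof of Theorem A.1

Take $j=\lfloor\log(1/(500\varepsilon))/\log C_0\rfloor$, so that $\tau\ge500\varepsilon$. For small $\varepsilon_0$, this $j$ is in the allowed range. Put $n'=m^3$. For small $c$ we have $N:=n+n'\le m^{j/16}$. The family consists of both instances for all tensors in the event of Lemma A.2.

Suppose that a learner succeeds with probability at least $3/4$ on every instance. Run it on $n$ samples. On $n'$ further samples, compute
$$R_i=\min_{B,c}\frac1{dn'}\sum_{s}|f_i(x_s)-B\hat f(x_s)-c|^2,\qquad i=0,1 .$$
In instance $i$, Markov's inequality gives $R_i\le10\varepsilon$ with probability at least $\frac34\cdot\frac9{10}>\frac23$.

Now average over the tensors. Removing the conditioning on the tensors and on $K$ changes the law of the data by at most $o(1)+2Ne^{-m/2}=o(1)$. By Lemma A.3 and the invariance of $Q$ under $\sigma$, both averaged data laws are within $o(1)$ of a single law, namely that of $N$ independent copies of $(a,(z,\tilde z))$ under $Q$. Under this law, therefore,
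$$\mathbb P(R_0+R_1\le20\varepsilon)\ge\tfrac13-o(1).\tag{7}$$

We show that (7) is impossible. Under $Q$, the vector $(z,D/\sqrt\tau)\in\mathbb R^{3m}$ has second-moment matrix at least $I$, and its coordinates have bounded fourth moments. Its empirical second-moment matrix on $n'$ samples has expected squared Frobenius error $O(m^2/n')=o(1)$. Let $\Omega$ be the $n'\times3m$ matrix with rows $(z_s,D_s)$. With probability $1-o(1)$, all its squared singular values are at least $\tau n'/2$.

Let $\Pi$ project $\mathbb R^{n'}$ onto the orthogonal complement of the constant vector and the $2m$ columns of $(\hat f(x_s))_s$. Let $Z$ and $\tilde Z$ have rows $z_s$ and $\tilde z_s$. The columns of $\Omega$ are columns of $Z$ or of $\tilde Z-Z$. Since $I-\Pi$ has rank at most $2m+1$, the Eckart–Young theorem gives
$$dn'(R_0+R_1)=\|\Pi Z\|_F^2+\|\Pi\tilde Z\|_F^2\ \ge\ \tfrac13\|\Pi\Omega\|_F^2\ \ge\ \tfrac16(m-1)\tau n'.$$
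Hence $R_0+R_1\ge\tau/24>20\varepsilon$ with probability $1-o(1)$, contradicting (7). ∎

## B Learning Theory Tools

**Lemma B.1.** *Let $g_\star(s)=\mathbb E[e\mid s]$, let $\mathcal G$ be a finite class, and put $\mathcal E(g)=\mathbb E|g(s)-g_\star(s)|^2$. Suppose that $|e|$, $|g_\star(s)|$ and every $|g(s)|$ are bounded by a random variable $\Xi$ with $\|\Xi\|_{\psi_2}\le K$. For $\delta\le1/2$, with probability at least $1-\delta$, the least-squares solution on $n$ samples satisfies*
$$\mathcal E(\hat g)\le3\min_{g\in\mathcal G}\mathcal E(g)+CK^2\,\frac{\log(n/\delta)\log(|\mathcal G|/\delta)}n .$$

**Proof.** Let $X_g=|g-e|^2-|g_\star-e|^2$. Then $\mathbb EX_g=\mathcal E(g)$ and $|X_g|\le\min\{4\Xi^2,\,4\Xi|g-g_\star|\}$.

Put $R^2=K^2\log(4n^2/\delta)$, so that $\mathbb P(\Xi>R)\le\delta/(2n^2)$. The truncation $X'_g=X_g\mathbf 1\{\Xi\le R\}$ is bounded by $4R^2$ and has second moment at most $16R^2\mathcal E(g)$. Since $\mathbb E\Xi^4\le4K^4$, Cauchy–Schwarz gives $|\mathbb EX'_g-\mathcal E(g)|\le8K^2/n$.

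With probability at least $1-\delta/2$, no sample is truncated. By Bernstein's inequality and a union bound, with total probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$\Big|\frac1n\sum_iX_{g,i}-\mathcal E(g)\Big|\le\frac12\mathcal E(g)+\frac{CR^2\log(4|\mathcal G|/\delta)}n .$$
Apply this to $\hat g$ and to a minimizer of $\mathcal E$. ∎

## C Proofs for Phase I

**Lemma C.1.** *Let $\pi$ and $\pi'$ have smooth potentials whose Hessians lie between $I/(2\kappa)$ and $I/h$, for some $h>0$. Let $T$ and $T'$ be the Brenier maps from $\gamma_1$ to $\pi$ and $\pi'$. Then*
$$\mathbb E_{\gamma_1}\|\nabla T-\nabla T'\|_F^2\le4\kappa\,\mathrm{KL}(\pi'\|\pi).$$

**Proof.** Apply (F3) to these maps and to their inverses. Almost everywhere, $\nabla T$ and $\nabla T'$ are symmetric with eigenvalues in $[\sqrt h,\sqrt{2\kappa}]$. So $T_s=(1-s)T+sT'$ is a bi-Lipschitz bijection for $s\in[0,1]$. Let $U$ be the potential of $\pi$. A change of variables gives
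$$\Psi(s):=\mathrm{KL}\big((T_s)_\#\gamma_1\,\|\,\pi\big)=\mathbb E_{\gamma_1}\big[U(T_s)-\log\det\nabla T_s\big]+\text{const}.$$

The term $U(T_s)$ is convex in $s$. With $\Delta=\nabla T'-\nabla T$, the second derivative of $-\log\det\nabla T_s$ in $s$ is
$$\|(\nabla T_s)^{-1/2}\Delta(\nabla T_s)^{-1/2}\|_F^2\ge\|\Delta\|_F^2/(2\kappa).$$
Since $\Psi(0)=0$, strong convexity yields
$$0\le\Psi(s)\le s\Psi(1)-\frac{s(1-s)}{4\kappa}\,\mathbb E\|\Delta\|_F^2 .$$
Divide by $s$ and let $s\downarrow0$. ∎

**Proof of Theorem 2.2.** Set
$$J=\lceil\log_2(16\kappa/\eta^2)\rceil,\qquad h=\frac1{4J},\qquad\lambda=\lceil16\kappa J\rceil .$$
For $p\in\mathcal P_\kappa$ and $1\le i\le J$, let $p_i=p*\gamma_{ih}$, and let $T_i^p$ be the Brenier map from $\gamma_1$ to $p_i$. Put $p_0=p$. By (F1) and (F2), the laws $p_1,\dots,p_J$ satisfy the hypothesis of Lemma C.1.

*Defining the cover.* Let $\Pi$ be the orthogonal projection in $L^2(\gamma_1;\mathbb R^d)$ onto polynomial maps of degree less than $\lambda$. Its range has dimension $D=d\binom{d+\lambda-1}{d}\le(d+1)^\lambda$.

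We have $\|\Pi T_i^p\|_2^2\le\|T_i^p\|_2^2\le3\kappa d$. By the volume bound, the ball of radius $\sqrt{3\kappa d}$ in the range of $\Pi$ can be partitioned into at most $(15\sqrt\kappa/\eta)^D$ cells of diameter at most $\eta\sqrt d/2$. Label each $p$ by the cells containing $\Pi T_1^p,\dots,\Pi T_J^p$. Let $\mathcal P'$ contain one law for every label that occurs. Then
$$\log|\mathcal P'|\le JD\log(15\sqrt\kappa/\eta).$$
This gives both size bounds, since $D=\lambda$ when $d=1$.

*Laws with the same label are close.* Let $p$ and $p'$ share a label, and put $\omega_i=W_2^2(p_i,p_i')$. An optimal coupling and joint convexity of relative entropy give $\mathrm{KL}(p_i'\|p_i)\le\omega_{i-1}/(2h)$. For any Lipschitz map $T$, the Hermite expansion gives $\|T-\Pi T\|_2^2\le\mathbb E\|\nabla T\|_F^2/\lambda$. Applying this to $T_i^p-T_i^{p'}$ and using Lemma C.1,
$$\omega_i\le\|T_i^p-T_i^{p'}\|_2^2\le\frac{\eta^2d}4+\frac{4\kappa}\lambda\cdot\frac{\omega_{i-1}}{2h}\le\frac{\eta^2d}4+\frac{\omega_{i-1}}2 .$$
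Since $\omega_0\le8\kappa d$, we conclude that $\omega_J\le\eta^2d/2+2^{-J}8\kappa d\le\eta^2d$. This is (5). ∎

## D Proofs for Phase II

Write $w=v+Me$ and $\mu=\mu_{M,p}$. For a candidate $(f,M',p')\in\mathcal F\times\mathcal M_\kappa\times\mathcal P_\kappa$, write $\mu'=\mu_{M',p'}$. By Lemma 2.1, its excess risk is
$$\mathcal E(f,M',p')=\mathbb E\big|\mu'(f(x)-M'b)-\mu(w)\big|^2 .$$

### D.1 Approximation Error

**Lemma D.1.** *If $\eta\le1$, (5) holds and $\|M'-M\|_F\le\eta\sqrt d$, then $\mathcal E(f_\star,M',p')\le65\kappa\eta d$.*

**Proof.** Put $\rho=\eta\sqrt d$. Write $e=e_1+e_2$ with independent $e_1,e_2\sim\gamma_{1/4}$, and let $v'\sim p'$ be independent of both.

The law of $Me_2$ is $\gamma_{1/4}*\mathcal N(0,(MM^\top-I)/4)$, and convolution does not increase $W_2$. So the laws of $v+Me_2$ and $v'+Me_2$ are within $\rho$. Replacing $M$ by $M'$ in the latter costs at most $\rho/2$. Couple $v+Me_2$ and $v'+M'e_2$ optimally and independently of $e_1$, and then add $Me_1$ and $M'e_1$ respectively. This produces $w$ and $w'$ with $\|w-w'\|_2\le2\rho$.

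Let $h=\mu/2$ and $h'=\mu'/2$. By exchangeability of $e_1$ and $e_2$, we have $h(w)=\mathbb E[e_1\mid w]$ and $h'(w')=\mathbb E[e_1\mid w']$. Both functions take values in the sum of the row spaces of $M$ and $M'$, which has dimension at most $2d$. Let $\bar e$ be the projection of $e_1$ onto that sum. The two identities also hold for $\bar e$, and $\|\bar e\|_2\le\sqrt d$.

By (4) and the optimality of conditional expectations,
$$\|h'(w)-\bar e\|_2\le\|h'(w')-\bar e\|_2+\sqrt\kappa\rho\le\|h(w')-\bar e\|_2+\sqrt\kappa\rho\le\|h(w)-\bar e\|_2+2\sqrt\kappa\rho .$$
The Pythagorean identity now gives
$$\|h'(w)-h(w)\|_2^2=\|h'(w)-\bar e\|_2^2-\|h(w)-\bar e\|_2^2\le4\sqrt{\kappa d}\,\rho+4\kappa\rho^2\le8\kappa\eta d .$$
Thus $\|\mu'(w)-\mu(w)\|_2^2\le32\kappa\eta d$.

Finally, $f_\star(x)-M'b=w+(M-M')b$. Using (4) once more,
$$\mathcal E(f_\star,M',p')\le64\kappa\eta d+\kappa\rho^2\le65\kappa\eta d.\qquad∎$$

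### D.2 From Prediction to Decoding

**Lemma D.2.** *Every square-integrable vector-valued function $\Delta$ of $x$ satisfies $\operatorname{Var}(\Delta)\le4\kappa\,\mathbb E\operatorname{Var}(\Delta\mid w)$.*

**Proof.** By summing over coordinates and approximating in $L^2$, we may assume that $\Delta$ is scalar and bounded. Given $w$, the state $z=w+Mb$ is Gaussian with covariance $\Sigma=MM^\top/2\succeq I/2$. Let $\phi(w)=\mathbb E[\Delta\mid w]$. Differentiating the Gaussian density gives
$$\nabla\phi(w)=\mathbb E\big[\Sigma^{-1}Mb\,(\Delta-\phi(w))\mid w\big].$$
Cauchy–Schwarz in the direction of $\nabla\phi(w)$ yields $|\nabla\phi(w)|^2\le2\operatorname{Var}(\Delta\mid w)$.

Since $w$ is $\mathrm{SLC}(3\kappa/2)$, (F1) gives $\operatorname{Var}\phi(w)\le3\kappa\,\mathbb E\operatorname{Var}(\Delta\mid w)$. The law of total variance completes the proof. ∎

**Lemma D.3.** *Every candidate $(f,M',p')$ with excess risk $\mathcal E$ satisfies*
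$$\operatorname{Var}\big(f(x)-M'M^+z\big)\le36\kappa^3\mathcal E,\qquad\operatorname{err}(f)\le144\kappa^4\mathcal E/d .$$

**Proof.** Let $y=f(x)-M'b$, and let $y'$ be a conditionally independent copy of $y$ given $w$. The left inequality in (4) gives
$$\mathbb E\operatorname{Var}(y\mid w)=\tfrac12\mathbb E|y-y'|^2\le9\kappa^2\,\mathbb E\operatorname{Var}(\mu'(y)\mid w)\le9\kappa^2\mathcal E .$$
The last step holds because $\mu(w)$ is a function of $w$.

Define $H=M'M^+$, $P=M^+M$, $N=M'(I-P)$ and $\Delta=f(x)-Hz$. By Assumption 1, $\Delta$ is a function of $x$. Since $M'=HM+N$,
$$y=\Delta+Hw-Nb .$$
Because $NM^\top=0$, the vector $Nb$ is independent of $(Mb,e,v)$, and hence of $(x,w)$. Therefore
$$\mathbb E\operatorname{Var}(\Delta\mid w)+\tfrac12\|N\|_F^2\le9\kappa^2\mathcal E .$$
Lemma D.2 now gives the first claim.

For the second claim, take the readout $B=MM'^+$, whose operator norm is at most $\sqrt\kappa$. With $P'=M'^+M'$, we have $I-BH=M(I-P')PM^+$. The projections $P$ and $P'$ both have rank $d$, so
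$$\|(I-P')P\|_F^2=d-\operatorname{tr}(PP')=\|P'(I-P)\|_F^2=\|M'^+N\|_F^2\le\|N\|_F^2 .$$
Hence $\|I-BH\|_F^2\le\kappa\|N\|_F^2$. Since $z-Bf(x)=(I-BH)z-B\Delta$ and $\operatorname{Cov}(z)\preceq2\kappa I$,
$$d\cdot\operatorname{err}(f)\le\operatorname{Var}(z-Bf(x))\le4\kappa^2\|N\|_F^2+2\kappa\operatorname{Var}(\Delta)\le144\kappa^4\mathcal E.\qquad∎$$

### D.3 Proof of Theorem 2.3

For any candidate, $w'=v'+M'e$ satisfies $\|w'\|_2^2\le3\kappa d$ and $\|\mu'(w')\|_2\le\sqrt k$. By (4), $|\mu'(y)|\le3\kappa\sqrt k+\sqrt\kappa|y|$ for all $y$. So the target $e$, the Bayes predictor and all candidate predictors are bounded by
$$\Xi=|e|+3\kappa\sqrt k+\sqrt\kappa\max_{f\in\mathcal F}|f(x)|+\kappa|b|.$$
Assumption 5 gives $\|\Xi\|_{\psi_2}\le C\kappa L\sqrt k$. By Lemmas B.1 and D.1, with probability at least $1-\delta$,
$$\mathcal E(\hat f,\hat M,\hat p)\le195\kappa\eta d+C\kappa^2L^2k\,\frac{\log(n/\delta)\log(|\mathcal F||\mathcal C|/\delta)}n .$$
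Lemma D.3 converts this into the two stated bounds. ∎

## E Main Theorem and Proof

**Theorem E.1 (Full version of Theorem 1.1).** *Let Assumptions 1–5 hold and let $\varepsilon,\delta\in(0,1/2]$. Run SplitReg with $\eta=c\varepsilon/\kappa^5$. If*
$$\frac n{\log(n/\delta)}\ \ge\ \frac{C\kappa^6L^2k}{d\,\varepsilon}\Big(\log\frac{|\mathcal F|}\delta+dk\log\frac{2\kappa}\varepsilon+(2d)^{C\kappa\log(2\kappa/\varepsilon)}\Big),$$
*then $\operatorname{err}(\hat f)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof.** The set $\mathcal M_\kappa$ lies in a Frobenius ball of radius $\sqrt{\kappa d}$. It therefore contains an $\eta\sqrt d$-net of size at most $(3\sqrt\kappa/\eta)^{dk}$. By Theorem 2.2, the resulting set $\mathcal C$ satisfies the hypothesis of Theorem 2.3, and
$$\log|\mathcal C|\le Cdk\log(2\kappa/\varepsilon)+(2d)^{C\kappa\log(2\kappa/\varepsilon)}.$$
With the stated $\eta$ and $n$, each of the two terms in Theorem 2.3 is at most $\varepsilon/2$. ∎

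## F Proofs for Instrumental Variable Regression

### F.1 Proof of Theorem 3.1(a)

We treat the outcome noise as one more latent coordinate and apply an artificial intervention to it. After smoothing and rescaling, the enlarged noise is strongly log-concave on a slab that contains almost all of its mass.

**The enlarged model.** Let $R=C\sqrt\iota$ and $\Lambda=C\kappa R$, with $C$ large. Split $a=a'+a''$ into independent halves as in Algorithm 1. Draw independent $\xi,a_0\sim\mathcal N(0,1/2)$, and set
$$\tilde Y=Y/\Lambda+\xi+a_0,\qquad\tilde x=(x,\tilde Y),\qquad\tilde a=\sqrt2\,(a',a_0).$$
Use the decoders
$$\tilde x\mapsto\sqrt2\,\big(f(x),\ \tilde Y-\ell(x)/\Lambda\big),\qquad(f,\ell)\in\mathcal F\times\mathcal L .$$
The pair $(f_\star,\ell_\star)$ decodes $\tilde z=\tilde M\tilde a+\tilde v$, where
$$\tilde M=\operatorname{diag}(M,1),\qquad\tilde v=s+\sqrt2\,(Ma'',\xi),\qquad s=(s_1,s_2)=\sqrt2\,(v,\nu/\Lambda).$$
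This is model (1) in dimension $d+1$. The Gaussian part of $\tilde v$ has covariance $S=\tilde M\tilde M^\top$.

**The enlarged noise.** Write $\tilde v=(w,t)$ with $t$ scalar, and let $\beta=1/(20\kappa)$. The variable $s_1$ is $\mathrm{SLC}(2\kappa)$. Applying (F1) to its posterior given $w$,
$$\operatorname{Cov}(s_1\mid w)\preceq\Big((MM^\top)^{-1}+\frac I{2\kappa}\Big)^{-1}\preceq\Big(1-\frac1{3\kappa}\Big)MM^\top .$$
Also, $\operatorname{Var}(s_2\mid w)\le2/\Lambda^2$.

Conditioning further on $t$ reweights the posterior by $\exp(ts_2-s_2^2/2)$. For $|t|\le R$, the normalized weight is at most $\exp(2\sqrt2R/\Lambda+\Lambda^{-2})\le1+\beta$. Hence
$$\operatorname{Cov}(s\mid w,t)\preceq(1+\beta)\operatorname{diag}\Big((1+\beta)\operatorname{Cov}(s_1\mid w),\ \frac{2(1+1/\beta)}{\Lambda^2}\Big)\preceq\Big(1-\frac1{5\kappa}\Big)S .$$
By (F2), the potential of $\tilde v$ has Hessian at least $S^{-1}/(5\kappa)\succeq I/(5\kappa^2)$ on the slab $|t|\le R$.

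The slab has probability at least $1-\delta/n$, and $\mathbb E|\tilde v|^2\le5\kappa(d+1)$. So the law of $\tilde v$ conditioned on the slab belongs to $\mathcal P_{10\kappa^2}$. The conditioned model satisfies Assumption 5 with $CL$ in place of $L$. Its $n$ samples can be coupled to equal the actual samples with probability at least $1-\delta$.

**Conclusion.** Run (2) on the enlarged data, using only matrices $\operatorname{diag}(M',1)$ with $M'$ in a net of $\mathcal M_\kappa$. For the selected matrix $\hat M$, the last row of $\hat M\tilde M^+$ is $(0,\dots,0,1)$. The last coordinate of the vector whose variance is bounded in Theorem 2.3 is therefore $\sqrt2\,(\ell_\star-\hat\ell)(x)/\Lambda$. In the conditioned model, with probability at least $1-\delta$,
$$\operatorname{Var}(\hat\ell(x)-\ell_\star(x))\le C_1\iota\Big(\eta d+\frac{k\iota\log(|\mathcal F||\mathcal L||\mathcal C|/\delta)}n\Big),$$
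where $C_1$ depends only on $\kappa$ and $L$.

Take $\eta=\varepsilon/(4C_1d\iota)$ and bound $\log|\mathcal C|$ as in Appendix E. For the stated $n$, the right side is at most $\varepsilon/2$. Since $|\hat\ell-\ell_\star|\le2$, returning to the unconditioned law adds at most $16\delta/n\le\varepsilon/2$. ∎

### F.2 Proof of Theorem 3.1(b)

Use the records of Appendix A, now with $m=d$ and $j=\lfloor\log(1/(500m\varepsilon))/\log C_0\rfloor$. Then $\tau\ge500m\varepsilon$. For $\varepsilon$ in the stated range and large $m$, this $j$ is admissible and $j\ge c\log(1/\varepsilon)$. Let $\chi(s)=\max\{-1,\min\{1,s/\sqrt m\}\}$.

The instrument is $a'$, the first-stage noise is $u$, and the latent state is $y=a'+u$. The treatment is $x=(y,t)$ with $t$ scalar. The outcome noise is $\nu=\chi(V_1)$. Take $\mathcal L=\{\ell_0,\ell_1\}$, where $\ell_0=0$ and $\ell_1(x)=-\chi(t)$. In instance $i$, set $t=(-1)^iD_1(y)$ and $\ell_\star=\ell_i$. A sample $(a',y,t,Y)$ then equals
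$$\big(a',y,D_1,\chi(V_1)\big)\ \text{ in instance 0},\qquad\big(a',y,-D_1,\chi(V_1)+\chi(D_1)\big)\ \text{ in instance 1}.$$

Let $n\le d^{c\log(1/\varepsilon)}$ with $c$ small, so that $N=n+m^3\le m^{j/16}$. Under $Q^{\otimes N}$, all records satisfy $|V_1|,|D_1|\le\sqrt m/2$ with probability $1-o(1)$. On that event, the second sample is the first one evaluated at the record transformed by $\sigma$. By Lemma A.3, both averaged data laws are within $o(1)$ of the law of the first sample under $Q^{\otimes N}$.

Suppose that a learner succeeds with probability $3/4$ on every instance. Let $R_i$ be the empirical variance of $\hat\ell-\ell_i$ on the $m^3$ held-out samples. As in (7), the event $R_0+R_1\le20\varepsilon$ has probability at least $1/3-o(1)$ under the common law.

On the other hand, $R_0+R_1$ is at least half the empirical variance of $\ell_0-\ell_1=\chi(D_1)$. Under $Q$ we have $D_1\sim\mathcal N(0,2\tau)$. So with probability $1-o(1)$,
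$$R_0+R_1\ge\frac{\tau}{2m}>20\varepsilon,$$
which is a contradiction. ∎
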